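# Joint chi-square limits for given-data Sobol' index estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Given-data methods estimate every first-order Sobol' index from one sample, and they are now used to screen models with more than $10^5$ inputs. However, the limit theorem of Portone et al. that supports this practice describes one input and one fixed partition. In this work we prove a joint limit theorem for $d$ inputs, $M$ bins and $N$ samples when $M\log^3d=o(N)$. It holds for every model with independent inputs and bounded output kurtosis. Outside a set of polylogarithmically many inputs, the rescaled estimates of small indices can be coupled to independent noncentral chi-square variables, with uniformly vanishing relative error in their tail probabilities. Exceptional zero indices stay below the Bonferroni threshold.

The theorem gives the exact asymptotic error rates of Bonferroni screening, Benjamini–Hochberg screening and the existing $4\sigma$ heuristic. We show that the condition $\log^3d=o(N)$ cannot be relaxed, and that the fourth moment cannot be replaced by a lower one. We also correct a sign in the earlier zero-index theorem.

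## 1 Introduction

First-order Sobol' indices measure the share of a model's output variance that each input explains on its own [1]. Binned given-data estimators compute all of them from a single unstructured sample [2, 3]. Portone, Debusschere, Yang, Islas-Quinones and Xiao [4] gave a streaming version and used it to screen the weights of large neural networks.

This paper develops the limit theory for such screening, which faces three difficulties:

- The number of inputs may exceed the number of samples, so the relevant tail probabilities are very small.
- All estimates use the same outputs, and they depend on one another through an unknown model.
- An input with a zero index may still affect the output through interactions, and this changes the law of its estimate.

The main theorem of [4] gives a Gaussian quadratic form as the limit for one zero index and a fixed partition. Related limits are classical in the analysis of variance, with few groups [5] or many [6]. Central limit theorems are also available for rank-based estimators [7, 8] and, at a zero index, for nearest-neighbor estimators [9]. However, these limits concern a fixed number of inputs.

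Other results treat many statistics at once. Liu and Shao [10] obtain the limit of the largest of many Hotelling statistics of bounded dimension, under restrictions on their correlations. Imai and Koike [11] give Gaussian approximations over rectangles for many $U$-statistics. These require each statistic to be nearly normal, which fails at a zero index with a fixed number of bins. Deng and Zhang [12] control the false discovery rate of a sliced rank statistic. They calibrate it under independence of input and output, use the conservative Benjamini–Yekutieli correction, and require many active inputs. To our knowledge, the joint law of a growing number of binned Sobol' estimators has not been determined.

Our contributions are:

- A simultaneous coupling of the estimators to independent noncentral chi-square variables. It allows exponentially many inputs and a growing number of bins, and it assumes no smoothness, sparsity or limit on interactions.
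- The zero-index law of each individual input for a growing number of bins, which contains the corrected theorem of [4].
- Exact asymptotic error rates for three screening rules.
- Examples showing the need for the growth condition, the moment condition and the exceptional set.

Section 2 defines the estimator, and Section 3 summarizes the results. Section 4 gives the examples, Section 5 compares the theory with the thresholds reported in [4], and Section 6 concludes. Formal statements and proofs are in Appendix A.

## 2 Background

Let $Y=f(X_1,\dots,X_d)$ be the model output. It may also depend on unobserved noise. The first-order index of $X_i$ is $S_i=\operatorname{Var}(\mathbb E[Y\mid X_i])/\operatorname{Var}(Y)$. Partition the range of $X_i$ into $M$ bins, and let $B^i\in\{1,\dots,M\}$ be the bin containing $X_i$. The index at this resolution is
$$S_i^{(M)}=\frac{\operatorname{Var}(\mathbb E[Y\mid B^i])}{\operatorname{Var}(Y)}\le S_i .$$

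Given $N$ independent samples, the estimator implemented in [4] is
$$\hat S_i=1-\frac1{\hat V}\sum_{k=1}^M\frac{n_k}{N}s_k^2 .$$
Here $n_k$ is the number of samples in bin $k$, and $s_k^2$ and $\hat V$ are the unbiased within-bin and total sample variances. Any convention may be used when $\hat V=0$ or some $n_k<2$, since these events will have vanishing probability. The indices and estimators are invariant under affine changes of $Y$, so we take $\mathbb EY=0$ and $\mathbb EY^2=1$. We write $p_{ik}=P(B^i=k)$ and $v_i(k)=\mathbb E[Y^2\mid B^i=k]$.

For a fixed model and partition with $\mathbb EY^4<\infty$ and $S_i=0$, the theorem of [4] states that $N\hat S_i$ converges to a Gaussian quadratic form plus $c=\sum_k(1-p_{ik})v_i(k)$. The constant should be subtracted (Remark 1). The accompanying heuristic computes the root mean square $\hat\sigma$ of the negative estimates and retains the inputs with $\hat S_i>4\hat\sigma$.

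## 3 Methods

We consider a sequence of problems indexed by $N$. The model, the input laws, the nonrandom partitions, $d$ and $M$ may all change with $N$. For fixed constants $\kappa<\infty$ and $\rho>0$, we assume:

- **(A1)** The inputs are independent and $\mathbb EY^4\le\kappa$.
- **(A2)** $p_{ik}\ge\rho/M$ for all $i$ and $k$.
- **(A3)** $2\le M\le d$, $d\to\infty$, and $M\log^3d=o(N)$.

Assumption (A2) permits unequal bins and inputs with atoms. Put
$$\nu=M-1,\qquad T_i=N\hat S_i+\nu,\qquad \lambda_i=NS_i^{(M)} .$$
Let $\bar F_\lambda(t)=P(\chi^2_\nu(\lambda)>t)$ be the noncentral chi-square tail. Fix any $\Lambda>0$ and define
$$I_0=\{i:\lambda_i=0\},\qquad I=\Big\{i:\min(\lambda_i,M)\le\Lambda\sqrt{M\log d}\Big\}.$$
Every input with $S_i=0$ lies in $I_0\subset I$. If $M\le\Lambda^2\log d$, as eventually holds for fixed $M$, then $I$ contains every input.

### 3.1 Joint behavior of the estimators

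Our main result is Theorem 1. Under (A1)–(A3) it has three conclusions.

***All inputs together.*** *There are a nonrandom set $J$ of at most $(\log d)^{19}$ inputs and independent uniform variables $U_i$ such that*
$$\max_{i\in I\setminus J}\Big|\frac{\bar F_{\lambda_i}(T_i)}{U_i}-1\Big|\xrightarrow{p}0. \tag{1}$$

***Exceptional zero indices.*** *With probability tending to one, $\bar F_0(T_i)\ge d^{-1/2}$ for all $i\in I_0\cap J$.*

***One zero index.*** *For every $i\in I_0$, exceptional or not, the law of $N\hat S_i/\sqrt M$ approaches that of $\Xi_i/\sqrt M$, where*
$$\Xi_i=\sum_k v_i(k)Z_k^2-\Big(\sum_k\sqrt{p_{ik}v_i(k)}\,Z_k\Big)^2-\sum_k(1-p_{ik})v_i(k) \tag{2}$$
*and the $Z_k$ are independent standard normal variables.*

The law (2) depends on the model through $v_i$. By contrast, (1) says that nearly all of the $T_i$ behave like independent $\chi^2_\nu(\lambda_i)$ variables, including the most extreme among them.

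The reason is that a rounded output has little entropy, so few independent inputs can carry much information about it. Marton's transportation inequality [13] converts this into a coupling of the real inputs with dummy inputs that are independent of the rounded output. Given the rounded outputs, the dummy statistics are exactly independent. The entropy principle is familiar from other settings, such as parallel repetition [14]. Dummy inputs have been used to set screening thresholds [15, 16], whereas here they occur only in the proof.

### 3.2 Filtering out small Sobol' indices

Define $\hat p_i=\bar F_0(N\hat S_i+M-1)$. This depends on the data only through $\hat S_i$, so it needs no resampling or second pass. Corollaries 1 and 2 give the following, where $\pi_0=\lim|I_0|/d$.

- The Bonferroni rule $\hat p_i\le\alpha/d$ retains an asymptotically Poisson number of inputs from $I_0$, with mean $\alpha\pi_0$.
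- The false discovery proportion of the Benjamini–Hochberg rule [17] converges to $\alpha\pi_0$ whenever the number of discoveries diverges.
- For fixed $M$, if most $\lambda_i$ are near zero, the $4\sigma$ heuristic has $N\hat\sigma\to s_\nu$, where
$$s_\nu^2=2\nu\,\frac{P(\chi^2_{\nu+2}<\nu)}{P(\chi^2_\nu<\nu)}. \tag{3}$$
The fraction of inputs that it retains converges to $P(\chi_\nu^2>\nu+4s_\nu)>0$.

## 4 Analytical investigations

This section uses three test problems to examine the hypotheses.

### 4.1 Number of inputs

In (A3), $o(N)$ cannot be replaced by $O(N)$, even for a bounded output. Let the inputs be independent Bernoulli$(1/3)$ variables, with $M=2$ and $f=X_1$. Suppose that $(\log d)^3/N\to c_0\in(0,\infty)$.

For $i\ge2$, let $\tilde S_i$ be the squared sample correlation of $X_i$ and $X_1$. This is the plug-in estimator of [4]. By Hoeffding's inequality, the four cell frequencies of $(X_1,X_i)$ converge uniformly in $i$. Formula (6) below then gives $\max_{i\ge2}|T_i-N\tilde S_i|\to0$ in probability.

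Condition on the outputs and all bin counts. Then $(N-1)\tilde S_i=\xi_i^2$, where the $\xi_i$ are independent standardized hypergeometric variables. Their skewnesses satisfy $\gamma_i\sim1/(2\sqrt N)$ uniformly. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [18], here with total variance of order $N$. Feller's form of Cramér's theorem [19] therefore gives
$$P(\pm\xi_i>x)\sim P(Z>x)\,e^{\pm\gamma_ix^3/6}\qquad\text{uniformly for }1\le x=o(N^{1/4}).$$
At the Bonferroni threshold $x^2\sim2\log d$, and an $o(1)$ change in $x^2$ does not affect this asymptotic. The number of zero indices retained thus converges to a Poisson variable with mean $\alpha\cosh(\sqrt{2c_0}/6)>\alpha$. So Corollary 1 fails, and with it Theorem 1.

### 4.2 Output moments

A bounded moment of order $q\in(2,4)$ does not suffice in (A1). Take $d=N$ uniform inputs on $[-1,1]$, $M=\lfloor\sqrt N\rfloor$ equiprobable bins, and
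$$f=\operatorname{sign}(X_2)\big(1+M^{1/q}\mathbf 1\{B^1=1\}\big).$$
Then $S_1=0$, $\mathbb E|f|^q$ is bounded, $\mathbb Ef^2\to1$, and $\hat V\to1$ in probability.

In identity (5) below, the first bin's term divided by $M^{2/q}$ converges in law to $Z^2-1$. Given the labels, the other bins contribute independent centered terms of variance at most $4$. The last term in (5) is $O_p(1)$. Hence $M^{-2/q}N\hat S_1\to Z^2-1$ in law.

The Bonferroni threshold for $N\hat S_1$ is $O(\sqrt{M\log d})=o(M^{2/q})$. For every $\alpha$, input 1 is therefore retained with limiting probability $P(Z^2>1)\approx0.32$.

### 4.3 Exceptional inputs

The set $J$ cannot be omitted. Let $M=2$ and $f=X_1X_2$, where $X_1$ is Bernoulli$(1/3)$ and $X_2$ is a random sign. Then $S_1=0$, but (2) gives $T_1\to2Z^2-1$ in law. This limit is not $\chi_1^2$.

## 5 Application to analog neural networks

Formula (3) predicts the heuristic threshold from $M$ and $N$ alone. For $M=50$ it gives $s_{49}\approx9.11$, so $4\hat\sigma\approx36.5/N$. The table compares this with the two applications in [4].

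| Network | $d$ | $N$ | Predicted threshold | Reported in [4] |
|---|---|---|---|---|
| Satellite detection | 10,696 | 50,000 | $7.3\times10^{-4}$ | $6.5\times10^{-4}$ |
| CIFAR-10 | 174,128 | 750,000 | $4.86\times10^{-5}$ | $4.84\times10^{-5}$ |

The limiting retention probability for a zero index is about $10^{-3}$. If most CIFAR-10 weights have negligible indices, this suggests that roughly 170 of the 1,205 retained weights are noise. These comparisons are illustrations only. The theory is asymptotic, and we have not checked its hypotheses for these networks.

## 6 Conclusions

We have extended the zero-index theorem of [4] from one input and a fixed partition to a joint law for exponentially many inputs and growing partitions. The joint law justifies chi-square screening with the existing streaming estimator.

Several questions remain. The exponent 19 is not optimized, and that bound on $|J|$ is uninformative at the sizes in Section 5. We have shown that (A3) is sharp at $M=2$, but we do not know its best form when $M$ grows. When $M$ is much larger than $\log d$, statement (1) covers indices only up to the order of the Bonferroni threshold. Partitions built from an independent pilot sample are covered by conditioning, provided (A2) holds, but reuse of the pilot sample is not.

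## Appendix A. Joint asymptotic behavior of binned Sobol' indices

We first reduce the estimator to a quadratic statistic and collect some bounds. We then construct dummy inputs and find the tails of their statistics. Finally, we transfer the result to the implemented estimator.

### A.1 Preliminaries

When one input is under discussion we drop the index $i$, and write $(Y_j,B_j)$ for sample $j$. The symbol $\lesssim$ hides constants that depend only on $\kappa,\rho,\Lambda$ and a truncation constant $K$ introduced below. All bounds are uniform in $i$, and $N$ is taken sufficiently large. Assumptions (A1)–(A3) are in force from Lemma 2 onward.

Put $L=\log d$ and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Markov's inequality gives
$$P(|\xi|>e^{12}\|\xi\|_L)\le d^{-12}. \tag{4}$$

We use the following standard inequalities, in which $q\ge2$ and $C$ is universal.

- **Talagrand** [20]. Let $G$ be a sum of independent centered vectors of norm at most $R$ in a finite-dimensional normed space. Let $\sigma^2$ be the largest variance of a linear functional of $G$ of norm one. Then $\|\,|G|\,\|_q\le C(\mathbb E|G|+\sqrt q\,\sigma+qR)$. For scalars this is Bernstein's bound $\|G\|_q\le C(\sqrt q\,\sigma+qR)$.
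- **Bennett** [21]. In the scalar case, $P(|G|>x)\le2\big(e\sigma^2/(xR)\big)^{x/R}$.
- **Gaussian quadratic forms** [21]. If $W=\sum_r\alpha_r(Z_r^2-1)+\sum_r\beta_rZ_r$, then $\|W\|_q\le C(\sqrt q\,\|W\|_2+q\max_r|\alpha_r|)$.
- **Decoupling** [22]. If the $\xi_j$ are independent and $(\xi_j')$ is an independent copy, then
$$P\Big(\Big|\sum_{j\ne l}\psi(\xi_j,\xi_l)\Big|>x\Big)\le C\,P\Big(C\Big|\sum_{j\ne l}\psi(\xi_j,\xi'_l)\Big|>x\Big).$$
- **Marton** [13], [21, Theorem 8.2]. If $P_0$ is a product law and $P_1\ll P_0$, there is a coupling $\xi\sim P_1$, $\xi'\sim P_0$ with $\sum_iP(\xi_i\ne\xi'_i)^2\le\frac12\mathrm{KL}(P_1\|P_0)$.

**Lemma 1 (Off-diagonal form).** *Let $\Sigma_k=\sum_{j\ne l}Y_jY_l\mathbf 1\{B_j=B_l=k\}$ and $\Sigma=\sum_{j\ne l}Y_jY_l$. If $\hat V>0$ and all $n_k\ge2$, then*
$$N\hat V\hat S=\sum_k\frac{\Sigma_k}{n_k-1}-\frac{\Sigma}{N-1}. \tag{5}$$

*Proof.* For $n$ numbers with unbiased sample variance $s^2$, we have $ns^2=\sum_jy_j^2-(n-1)^{-1}\sum_{j\ne l}y_jy_l$. Apply this to each term of $N\hat V\hat S=N\hat V-\sum_kn_ks_k^2$. ∎

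**Proposition 1 (Fixed partition).** *For a fixed model and partition with $\mathbb EY^2<\infty$, all $p_k>0$ and $S^{(M)}=0$, the statistic $N\hat S$ converges in law to the centered variable $\Xi$ in (2).*

*Proof.* The variables $Y\mathbf 1\{B=k\}$ are centered and uncorrelated, with variances $p_kv(k)$. Write each of $\Sigma_k$ and $\Sigma$ as a squared sum minus a sum of squares. The central limit theorem, the law of large numbers and (5) give the claim. ∎

**Remark 1.** Let $\tilde S$ be the plug-in estimator, which uses the biased variances $\tilde s_k^2$ and $\tilde V$. Put $P_k=n_k/N$. Since
$$\frac{N-1}{N}\cdot\frac{NP_k}{NP_k-1}=1+\frac{1-P_k}{NP_k-1},$$
we have
$$\hat S=\tilde S-\sum_k\frac{1-P_k}{NP_k-1}\cdot\frac{P_k\tilde s_k^2}{\tilde V}. \tag{6}$$
In [4] the first identity is written with a minus sign, which produces the shift $+c$. The correct shift $-c$ centers the limit.

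For functions $g$ on $\{1,\dots,M\}$, let $|g|_s$ be the $L^s(p)$ norm and $\langle\cdot,\cdot\rangle$ the $L^2(p)$ inner product. By (A2),
$$|g|_t\lesssim M^{1/s-1/t}|g|_s\qquad(1\le s\le t\le\infty). \tag{7}$$
Let $H$ be the $\nu$-dimensional space of functions with mean zero, and let $\Pi g=g-\langle g,1\rangle$. Put $e_k=\mathbf 1_{\{k\}}/p_k$ and $\phi_k=\Pi e_k=e_k-1$. Then $|e_k|_1=1$, and $\langle\phi_k,g\rangle=g(k)$ for $g\in H$. Hence $\phi_B$ is centered, with identity covariance on $H$.

Set $\mu(k)=\sqrt N\,\mathbb E[Y\mid B=k]$, so that $\mu\in H$ and $|\mu|_2^2=\lambda$. Define
$$a=N^{-1/4},\qquad \zeta=\Big(\frac{ML^3}N\Big)^{1/4}\to0,\qquad w=\Big(\frac{M+\lambda+L}{L}\Big)^{1/2}.$$
Lemma 4 will show that errors of size $o(w)$ do not affect the relevant tail probabilities. Since $w\ge\max(1,\sqrt{M/L})$,
$$a\sqrt{ML}\le\zeta\sqrt w,\qquad aM^{3/4}\le\min(w,\sqrt M). \tag{8}$$
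We use the norm
$$|g|_*=\max\Big\{\frac{|g|_2}{\sqrt L\,w},\ \frac{|g|_4}{Lw},\ \frac{a|g|_\infty}{\zeta w}\Big\},$$
which satisfies $|\Pi g|_*\le2|g|_*$.

**Lemma 2 (Deterministic bounds).** *If $|g|_1\lesssim a$, then $|g|_*\lesssim1/L$. If $i\in I$, then $|\mu|_*\lesssim1$.*

*Proof.* In the first case, (7) gives $|g|_2\lesssim aM^{1/2}$, $|g|_4\lesssim aM^{3/4}$ and $|g|_\infty\lesssim aM$. Now apply (8).

For $i\in I$, we have $M\lambda\le\min(M,\lambda)(M+\lambda)\lesssim M^{1/2}L^{3/2}w^2$. Therefore $|\mu|_4^2\lesssim M^{1/2}\lambda\lesssim L^{3/2}w^2$ and $a^2|\mu|_\infty^2\lesssim a^2M\lambda\lesssim\zeta^2w^2$. Also $|\mu|_2^2\le Lw^2$. ∎

**Lemma 3 (Bin sums).** *Let $(y_j,b_j)$, $j\le N$, be independent pairs with $\sum_j\mathbb Ey_j^4\lesssim N$ and $\sum_jP(b_j=k)\le2Np_k$ for all $k$. Put*
$$G=N^{-1/2}\sum_j\big(y_je_{b_j}-\mathbb E[y_je_{b_j}]\big),\qquad \bar v(k)=\frac1{Np_k}\sum_j\mathbb E[y_j^2;\,b_j=k].$$

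*(a) $\mathbb E|G|_4^4\lesssim M^2$.*

*(b) If $|y_j|\lesssim N^{1/4}$, then $\|\,|G|_4\|_q\lesssim q\sqrt M$ for $q\ge2$.*

*(c) If in addition $|\bar v|_\infty\lesssim w$, then $\|\,|G|_*\|_L\lesssim1$.*

*Proof.* By Cauchy–Schwarz, $\bar v(k)^2\le2(Np_k)^{-1}\sum_j\mathbb E[y_j^4;b_j=k]$, so $|\bar v|_2\lesssim1$. Expanding the fourth moment gives
$$\mathbb EG(k)^4\le\frac{3\bar v(k)^2}{p_k^2}+\frac{16}{N^2p_k^4}\sum_j\mathbb E[y_j^4;\,b_j=k].$$
Thus $\mathbb E|G|_4^4\lesssim M^2+M^3/N\lesssim M^2$, which is (a).

Under the hypothesis of (b), each summand has $|\cdot|_1\lesssim a$. Talagrand's inequality with $\sigma^2\le\mathbb E|G|_4^2$ gives $\|\,|G|_4\|_q\lesssim\sqrt{qM}+qaM^{3/4}$. By (8) this proves (b), and it is $\lesssim Lw$ at $q=L$.

For the norm $|\cdot|_2$ we have $\sigma^2\le|\bar v|_\infty$. Under the hypothesis of (c), therefore,
$$\|\,|G|_2\|_L\lesssim\sqrt M+\sqrt{Lw}+La\sqrt M\lesssim\sqrt L\,w.$$
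Finally, $M^{1/L}\le e$, so Bernstein's bound and (8) give
$$a\|\,|G|_\infty\|_L\le ea\max_k\|G(k)\|_L\lesssim a\sqrt{LMw}+a^2ML\lesssim\zeta w. \qquad ∎$$

**Lemma 4 (Stability of chi-square tails).** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that, if $t<t'$ and $\bar F_\lambda(t')\ge d^{-3}$, then*
$$\log\frac{\bar F_\lambda(t)}{\bar F_\lambda(t')}\le\eta+C_\eta\frac{t'-t}{w}.$$
*In particular, $\bar F_\lambda(t+o(w))/\bar F_\lambda(t)\to1$ uniformly over $t$ with $\bar F_\lambda(t)\ge d^{-2}$.*

*Proof.* Let $\ell=-\log\bar F_\lambda$. It suffices to show that $\ell'(t)\le C_\eta/w$ whenever $\eta\le\ell(t)\le3L$.

Write $\chi=|\mu+\mathbf Z|_2^2$, with $\mathbf Z$ standard normal in $H$. Put $W=|\mathbf Z|_2^2-\nu+\langle\mu,\mathbf Z\rangle$. Gaussian integration by parts gives $\mathbb E[W\psi(\chi)]=2\mathbb E[\chi\psi'(\chi)]$. Letting $\psi$ approach $\mathbf 1_{(t,\infty)}$ yields $2t\ell'(t)=\mathbb E[W\mid\chi>t]$. Hölder's inequality with $q=\ell(t)+2$ now gives
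$$2t\ell'(t)\le e\|W\|_q\lesssim\sqrt{q(\nu+\lambda+q)}.$$

We claim that $t\ge c_\eta(\nu+\lambda+q)$. First, $1-e^{-\eta}\le P(\chi\le t)\le P(Z^2\le t)\le\sqrt t$, so $t$ is bounded below. Second, if $t\le(\nu+\lambda)/2$, Chebyshev's inequality gives $1-e^{-\eta}\le16/(\nu+\lambda)$, so $\nu+\lambda$ is bounded. Third, $\bar F_\lambda(t)\ge P(Z^2>t)\gtrsim e^{-t}$, so $q\le t+C$. These three facts prove the claim.

Hence $\ell'(t)\le C_\eta\sqrt{q/(\nu+\lambda+q)}$, and $q\le5L$ gives the required bound. For the last assertion, the inequality shows that the point where $\bar F_\lambda=d^{-3}$ lies at distance $\gtrsim Lw$ beyond $t$. The inequality therefore applies between $t$ and $t+o(w)$, and $\eta$ is arbitrary. ∎

### A.2 Asymptotic properties of the dummy statistic

Let $\tilde Y$ be $Y$ rounded toward zero to a multiple of $L^{-2}$.

**Lemma 5 (Dummy inputs).** *On an extended probability space there is a vector $(D^1,\dots,D^d)$, independent of $\tilde Y$ and distributed as $(B^1,\dots,B^d)$, such that the numbers*
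$$\Delta_i=P(B^i\ne D^i)+|v_i-1|_2+\big(S_i^{(M)}\big)^{1/2}$$
*satisfy $\sum_i\Delta_i^2\lesssim\log L$.*

*Proof.* The variable $L^2\tilde Y$ is integer-valued, with mean absolute value at most $L^2$. Compare its law with the law proportional to $e^{-|n|/L^2}$ on the integers. Nonnegativity of relative entropy shows that the entropy of $\tilde Y$ is at most $1+\log(1+2L^2)$.

Given $\tilde Y=y$, the law of $(B^i)_i$ has density at most $1/P(\tilde Y=y)$ with respect to its unconditional product law. Apply Marton's coupling for each $y$. The resulting $(D^i)_i$ has the same conditional law for every $y$, so it is independent of $\tilde Y$. By Jensen's inequality,
$$\sum_iP(B^i\ne D^i)^2\le\sum_yP(\tilde Y=y)\cdot\frac12\log\frac1{P(\tilde Y=y)}\lesssim\log L .$$

Centered functions of different inputs are orthogonal. Bessel's inequality applied to $Y$ and to $Y^2-1$ gives $\sum_iS_i^{(M)}\le1$ and $\sum_i|v_i-1|_2^2\le\kappa$. ∎

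We apply this coupling independently to each sample. The exceptional set is
$$J=\{i:\Delta_i>L^{-9}\}.$$
Then $|J|\lesssim L^{18}\log L$, so $|J|\le L^{19}$ for large $N$. For $i\notin J$, (7) gives $|v|_\infty\lesssim1+\sqrt M L^{-9}\lesssim w$.

For $x_1,\dots,x_N\in H$, define
$$\Psi_\mu(x)=|\mu|_2^2+\frac2{\sqrt N}\sum_j\langle\mu,x_j\rangle+\frac1{N-1}\sum_{j\ne l}\langle x_j,x_l\rangle .$$
This is affine in each $x_j$, with linear part
$$\frac2{\sqrt N}\langle x_j,g_j\rangle,\qquad g_j=\mu+\frac{\sqrt N}{N-1}\sum_{l\ne j}x_l. \tag{9}$$
The dummy statistic is $Q'=\Psi_\mu\big((\tilde Y_j\phi_{D_j})_j\big)$.

Fix $K\ge2$, and let $\mathcal E_K$ be the event that
$$\sum_j\tilde Y_j^4\le KN\qquad\text{and}\qquad\Big|\frac1N\sum_j\tilde Y_j^2-1\Big|\le K(L^{-2}+N^{-1/2}).$$
Since $|\mathbb E\tilde Y^2-1|\le2L^{-2}$, the Markov and Chebyshev inequalities give $P(\mathcal E_K^c)\le2\kappa/K$. Neither $J$ nor the coupling depends on $K$. It therefore suffices to prove convergence statements on $\mathcal E_K$ for each fixed $K$.

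**Proposition 2 (Tails of the dummy statistic).** *Uniformly on $\mathcal E_K$, over $i\in I$, and over $t$ with $\bar F_\lambda(t)\ge d^{-2}$,*
$$P\big(\nu+Q'>t\mid\tilde Y_1,\dots,\tilde Y_N\big)=(1+o(1))\bar F_\lambda(t).$$
*The same holds with $\ge t$ in place of $>t$.*

*Proof.* Condition on $\tilde Y_j=y_j$. We use Lindeberg replacement for multilinear forms [23], with a test function that controls its own derivatives. Put
$$\omega=\min(\zeta^{-1/2},L^{1/2})\to\infty,\qquad\beta=\omega/w,\qquad h_t(x)=\frac1{1+e^{-\beta(x-t)}}.$$
Then $|h_t'''|\le\beta^3h_t$ and $h_t(x+u)\le e^{\beta|u|}h_t(x)$. The remainder in the second-order Taylor expansion of $h_t(x+u)$ at $x$ is therefore at most
$$\beta^3|u|^3\min\{1,\ e^{\beta|u|}h_t(x)\}. \tag{10}$$

*Replacement.* Let $\mathbf Z_1,\dots,\mathbf Z_N$ be independent standard normal vectors in $H$. Let $m_j$ be $\mathbb Eh_t(\nu+\Psi_\mu(x))$ when $x_l=y_l\phi_{D_l}$ for $l\le j$ and $x_l=y_l\mathbf Z_l$ for $l>j$.

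In comparing $m_j$ and $m_{j-1}$, the vector $g_j$ in (9) satisfies $\|\,|g_j|_*\|_L\lesssim1$. For $\mu$ and the dummy terms this follows from Lemmas 2 and 3(c). The Gaussian terms sum to a bounded multiple of a standard normal $\mathbf Z$. They are covered by (8) and the bounds $\|\,|\mathbf Z|_2\|_L\lesssim\sqrt{M+L}$ and $\|\,|\mathbf Z|_\infty\|_L\lesssim\sqrt{ML}$.

Expand about $x_j=0$, with increment $u=2N^{-1/2}\langle x_j,g_j\rangle$. Given the other vectors, the two choices of $x_j$ give $u$ the same first two moments. For both choices, (7) gives
$$\beta^3\,\mathbb E[|u|^3\mid g_j]\lesssim\beta^3N^{-3/2}|y_j|^3\sqrt M\,|g_j|_2^3\le\omega^3\zeta^2\frac{|y_j|^3}N|g_j|_*^3 .$$

By (4), $|g_j|_*\lesssim1$ outside an event of probability $d^{-12}$. When $|g_j|_*\lesssim1$, the dummy increment satisfies $\beta|u|\lesssim\omega\zeta\to0$. For the Gaussian increment, $\beta u$ has standard deviation $\lesssim\omega a\sqrt L\le\omega\zeta$. So the exponential in (10) costs only a constant factor. The remaining event contributes $O(d^{-3})$ to $\mathbb E|g_j|_*^3$, by Hölder's inequality.

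Since $h_t$ is increasing and the Gaussian increment is symmetric, the expectation of $h_t(\nu+\Psi_\mu)$ with $x_j=0$ is at most $2m_{j-1}$. We obtain
$$|m_j-m_{j-1}|\le\varepsilon_j(m_{j-1}+d^{-3}),\qquad\sum_j\varepsilon_j\lesssim\omega^3\zeta^2\to0 .$$
Iterating gives $m_N+d^{-3}=(1+o(1))(m_0+d^{-3})$, uniformly over all real $t$.

*The Gaussian statistic.* Put $\theta^2=N^{-1}\sum_jy_j^2$, $\theta\mathbf Z=N^{-1/2}\sum_jy_j\mathbf Z_j$ and $\chi=|\mu+\mathbf Z|_2^2$. When every $x_j$ is Gaussian, $\nu+\Psi_\mu(x)-\chi$ equals
$$2(\theta-1)\langle\mu,\mathbf Z\rangle+\Big(\frac{N\theta^2}{N-1}-1\Big)(|\mathbf Z|_2^2-\nu)-\frac1{N-1}\sum_jy_j^2(|\mathbf Z_j|_2^2-\nu).$$
Its $\|\cdot\|_L$ norm is $\lesssim(L^{-2}+N^{-1/2})Lw=o(1/\beta)$. By (4), $m_0=(1+o(1))\mathbb Eh_t(\chi)+O(d^{-3})$.

*Removing the smoothing.* With $s=w/\sqrt\omega$,
$$h_{t+s}-2e^{-\sqrt\omega}h_t\le\mathbf 1_{(t,\infty)}\le\mathbf 1_{[t,\infty)}\le(1+e^{-\sqrt\omega})h_{t-s}.$$
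For $s'\in\{0,\pm s\}$ we have $\mathbb Eh_{t+s'}(\chi)=\mathbb E\bar F_\lambda(t+s'+\xi/\beta)$, where $\xi$ is standard logistic. By Lemma 4, the integrand divided by $\bar F_\lambda(t)$ tends to one uniformly for bounded $\xi$, and it is at most $Ce^{|\xi|/2}$. Each of the three expectations is thus $(1+o(1))\bar F_\lambda(t)$. Since $d^{-3}=o(\bar F_\lambda(t))$, the result follows. ∎

### A.3 Extension to the implemented estimator

For a vector $\gamma=(\gamma_k)$, put $W(\gamma)=(N-1)^{-1}\sum_k\gamma_k\Sigma_k/p_k$. Since $\langle\phi_k,\phi_{k'}\rangle=\mathbf 1\{k=k'\}/p_k-1$, identity (5) becomes
$$N\hat V\hat S=Q+W(r),\qquad r_k=\frac{(N-1)p_k}{n_k-1}-1, \tag{11}$$
where
$$Q=W(1)-\frac\Sigma{N-1}=\frac1{N-1}\sum_{j\ne l}\langle Y_j\phi_{B_j},Y_l\phi_{B_l}\rangle .$$

Let $Y^\circ$ and $\tilde Y^\circ$ be $Y$ and $\tilde Y$ multiplied by $\mathbf 1\{\tilde Y^4\le KN\}$. On $\mathcal E_K$ this changes no sample. Put $\mu^\circ(k)=\sqrt N\,\mathbb E[Y^\circ\mid B=k]$. Then
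$$|\mu^\circ-\mu|_1\le\sqrt N\,\mathbb E[|Y|;\,Y^4>KN]\lesssim a. \tag{12}$$

**Proposition 3 (Difference between real and dummy statistics).**
$$\max_{i\in I\setminus J}|Q_i-Q_i'|/w_i\xrightarrow{p}0 .$$

*Proof.* Fix $i\in I\setminus J$. Put $\bar\mu=\Pi\mu^\circ$ and define the centered vectors
$$x_j=Y_j^\circ\phi_{B_j}-N^{-1/2}\bar\mu,\qquad x_j'=\tilde Y_j^\circ\phi_{D_j}.$$

*Linear sums.* We first show that, for $\eta>0$ and nonrandom $g_j\in H$ with $|g_j|_*\lesssim1$,
$$P\Big(\Big|N^{-1/2}\sum_j\langle x_j-x_j',g_j\rangle\Big|>2\eta w\Big)\le C_\eta\Delta^2L^{-2}+d^{-12}. \tag{13}$$
The variable $\langle x_j-x'_j,g_j\rangle$ is the centered version of
$$\tilde Y_j^\circ\big(g_j(B_j)-g_j(D_j)\big)+(Y_j^\circ-\tilde Y_j^\circ)g_j(B_j).$$
Since $|Y^\circ-\tilde Y^\circ|\le L^{-2}$, Bernstein's bound shows that the centered, normalized sum of the second terms has $\|\cdot\|_L\lesssim w/L$. By (4), it exceeds $\eta w$ in absolute value with probability at most $d^{-12}$.

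For the first terms, define
$$\tau(k)=\mathbb E[\tilde Y^2\mathbf 1\{B\ne D\}\mid B=k],\qquad\tau'(k)=\mathbb E[\tilde Y^2\mathbf 1\{B\ne D\}\mid D=k].$$
Then $|\tau|_1=|\tau'|_1\le\sqrt{\kappa\Delta}$, $\tau\le v$ and $\tau'\le1$. Since $\tau\le\min(\tau,1)+|v-1|$, we get $|\tau|_2+|\tau'|_2\lesssim\Delta^{1/4}$. The normalized sum of the first terms therefore has variance
$$\sigma^2\le2\max_j\langle\tau+\tau',g_j^2\rangle\le2|\tau+\tau'|_2\max_j|g_j|_4^2\lesssim\Delta^{1/4}L^2w^2 .$$
Its summands are $O(a\max_j|g_j|_\infty)=O(\zeta w)$, hence at most $R=\eta w/80$ for large $N$. Bennett's inequality bounds its tail at $\eta w$ by
$$C_\eta(\Delta^{1/4}L^2)^{80}=C_\eta\Delta^{20}L^{160}\le C_\eta\Delta^2L^{-2},$$
because $\Delta\le L^{-9}$. This proves (13).

*The full difference.* On $\mathcal E_K$ we have $Q=\Psi_{\bar\mu}(x)$ and $Q'=\Psi_\mu(x')$. Thus
$$Q-Q'=\Big\langle\bar\mu-\mu,\ \bar\mu+\mu+\frac2{\sqrt N}\sum_jx_j'\Big\rangle+\frac2{\sqrt N}\sum_j\langle x_j-x_j',\bar\mu\rangle+\frac1{N-1}\sum_{j\ne l}\langle x_j-x_j',x_l+x_l'\rangle .$$
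By (12) and Lemma 2, $|\bar\mu-\mu|_1\lesssim a$ and $|\bar\mu|_*\lesssim1$. By Lemma 3(c) and (4), both $N^{-1/2}\sum_jx_j$ and $N^{-1/2}\sum_jx'_j$ have $|\cdot|_*\lesssim1$ with probability at least $1-2d^{-12}$. On that event, Lemma 2 gives the same bound for all sums with one term omitted.

On the same event, the first term is $\lesssim a\cdot\zeta w/a=o(w)$. The second term is covered by (13). For the third, decoupling replaces $x_l+x_l'$ by an independent copy. Condition on that copy and apply (13), with $g_j$ equal to $\sqrt N/(N-1)$ times its sum over $l\ne j$. Altogether, for every $\eta>0$,
$$P\big(|Q_i-Q_i'|>\eta w_i,\ \mathcal E_K\big)\le C_\eta(\Delta_i^2L^{-2}+d^{-12}).$$
By Lemma 5, the sum of these bounds over $i$ tends to zero. ∎

**Lemma 6 (Effect of the bin counts).** *Condition on the labels $B_1,\dots,B_N$ of one input, and suppose that all $n_k\le2Np_k$. Let $W^\circ(\gamma)$ be $W(\gamma)$ computed from the $Y_j^\circ$, where $\gamma$ may depend on the labels and $\max_k|\gamma_k|\le1$.*

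*(a) If $i\in I\setminus J$, then $\|W^\circ(\gamma)\|_L\lesssim\lambda+Lw$.*

*(b) If $i\in I_0$, then $\|W^\circ(\gamma)\|_q\lesssim q^2\sqrt M$ for $q\ge2$.*

*Proof.* Write $Y_j^\circ=N^{-1/2}\mu^\circ(B_j)+y_j$, where the $y_j$ are conditionally independent and centered. Expand $W^\circ(\gamma)$ as a polynomial in the $y_j$.

The constant term is $O(|\mu^\circ|_2^2)$. By (7) and (12), this is $O(\lambda+a^2M)$. The linear term is $N^{-1/2}\sum_jy_jg(B_j)$, where $|g|\lesssim|\mu^\circ|$ pointwise. The quadratic term is four times the average, over all subsets $\mathcal S\subset\{1,\dots,N\}$, of
$$N^{-1/2}\sum_{j\in\mathcal S}y_jg(B_j),\qquad g=\frac N{N-1}\gamma\,G_{\mathcal S},\qquad G_{\mathcal S}=N^{-1/2}\sum_{l\notin\mathcal S}y_le_{B_l}.$$
Lemma 3 applies to $G_{\mathcal S}$, with $\bar v\le2v$. Given $g$, Bernstein's bound shows that each of these linear sums has $\|\cdot\|_q$ norm at most a constant times
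$$\sqrt q\,\langle v,g^2\rangle^{1/2}+qa|g|_\infty. \tag{14}$$

For (a), $\langle v,g^2\rangle\le|g|_2^2+|v-1|_2|g|_4^2\le2Lw^2|g|_*^2$. So (14) is $\lesssim Lw|g|_*$ at $q=L$. Now use Lemma 2, Lemma 3(c) and $a^2M\le w$.

For (b), $|v|_2\le\sqrt\kappa$ and $a|g|_\infty\lesssim aM^{1/4}|g|_4\le|g|_4$. So (14) is $\lesssim q|g|_4$. Now use $|\mu^\circ|_4\lesssim aM^{3/4}\le\sqrt M$, Lemma 3(b) and $a^2M\le\sqrt M$. ∎

**Theorem 1 (Joint asymptotics for the implemented estimator).** *Assume (A1)–(A3). For large $N$ there are a nonrandom set $J$ with $|J|\le(\log d)^{19}$ and, on an extended probability space, independent variables $U_1,\dots,U_d$, uniform on $(0,1)$, such that the following hold.*

*(a) $\displaystyle\max_{i\in I\setminus J}\big|\bar F_{\lambda_i}(T_i)/U_i-1\big|\xrightarrow{p}0$.*

*(b) $\displaystyle\max_{i\in I_0\cap J}|N\hat S_i|=O_p\big(\sqrt M(\log\log d)^2\big)$. In particular, with probability tending to one, $\bar F_0(T_i)\ge d^{-1/2}$ for all $i\in I_0\cap J$.*

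*(c) Uniformly over $i\in I_0$, the bounded Lipschitz distance between the laws of $N\hat S_i/\sqrt M$ and $\Xi_i/\sqrt M$ tends to zero.*

*Proof.* Apply Bernstein's bound and (4) to the bin counts. With probability at least $1-d^{-10}$, all bins of all inputs satisfy
$$\Big|\frac{n_k}{Np_k}-1\Big|+|r_k|\lesssim\sqrt{\frac{ML}N}=\frac{\zeta^2}L. \tag{15}$$
Also $\hat V=1+O_p(N^{-1/2})$ and $\Sigma/(N-1)=O_p(1)$, and neither quantity depends on $i$. By (11),
$$N\hat S-Q=\frac{W(r)}{\hat V}+\Big(\frac1{\hat V}-1\Big)\Big(W(1)-\frac\Sigma{N-1}\Big). \tag{16}$$

*(a)* Lemma 6(a), (4) and a union bound show that (16) is $O_p(1)\,(\zeta^2/L)(\lambda+Lw)$, simultaneously over $I\setminus J$.

We check that $(\zeta^2/L)\lambda=o(w)$. If $\lambda\le\Lambda\sqrt{ML}$, then $\lambda\lesssim Lw$, which suffices. Otherwise $M\le\Lambda^2L$, because $i\in I$. In that case
$$\frac{\zeta^2}L\lambda=\sqrt{MLS^{(M)}}\,\sqrt\lambda\lesssim L\cdot L^{-9}\cdot\sqrt L\,w .$$
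Together with Proposition 3, this gives
$$\max_{i\in I\setminus J}|T_i-T_i'|/w_i\xrightarrow{p}0,\qquad\text{where }T'_i=\nu+Q'_i. \tag{17}$$

The array $(D^i_j)$ has independent entries and is independent of $(\tilde Y_j)_j$. Hence $T_1',\dots,T_d'$ are conditionally independent given $(\tilde Y_j)_j$. Let $\pi_i$ be the conditional law of $T_i'$. Using new independent uniform variables $\vartheta_i$, set
$$U_i=\pi_i\big((T_i',\infty)\big)+\vartheta_i\,\pi_i(\{T_i'\}).$$
These variables are independent and uniform conditionally, and so also unconditionally.

On $\mathcal E_K$, Proposition 2 and a union bound give $\bar F_{\lambda_i}(T_i')\ge d^{-2}$ for all $i\in I$, with conditional probability at least $1-2/d$. On that event, Proposition 2 also gives $U_i=(1+o(1))\bar F_{\lambda_i}(T_i')$ uniformly. Lemma 4 and (17) allow us to replace $T_i'$ by $T_i$ for $i\notin J$.

*(b)* Apply Lemma 6(b) with $q=\log L$. By Markov's inequality, $|W^\circ(\gamma)|\lesssim\sqrt M\log^2L$ except with probability $L^{-20}$. A union bound over $J$, together with (11) and (15), proves the first assertion.

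The numbers $\bar F_0(\nu)$ are bounded away from zero. Lemma 4 therefore shows that the point where $\bar F_0=d^{-1/2}$ exceeds $\nu$ by at least a constant times $Lw\ge\sqrt{ML}$. Since $\log^2L=o(\sqrt L)$, the second assertion follows.

*(c)* By (15), (16) and Lemma 6(b) with $q=2$, we have $\max_{i\in I_0}P(|N\hat S_i-Q_i|>\eta\sqrt M)\to0$ for each $\eta>0$. Here $Q=\Psi_0((Y_j\phi_{B_j})_j)$, and $Y\phi_B$ is centered.

Let $\Gamma$ be the image under $\Pi$ of the function $k\mapsto\sqrt{v(k)/p_k}\,Z_k$. It is Gaussian, with the covariance of $Y\phi_B$. Moreover,
$$|\Gamma|_2^2-\mathbb E|\Gamma|_2^2=\Xi,\qquad\mathbb E\Xi^2\lesssim M,\qquad\mathbb E|\Gamma|_4^4\lesssim M^2 .$$

Replace the $Y_j\phi_{B_j}$ one at a time by independent copies $\Gamma_j$ of $\Gamma$. At each step, Lemma 3(a) gives $\mathbb E|g_j|_4^4\lesssim M^2$ for the vector in (9). For fixed $g\in H$, Hölder's inequality and (7) give
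$$\mathbb E|\langle\Gamma,g\rangle|^3\lesssim\mathbb E|Yg(B)|^3\le\kappa^{3/4}|g|_{12}^3\lesssim\sqrt M\,|g|_4^3 .$$
If $\psi$ has three bounded derivatives, the total change in $\mathbb E\psi(\Psi_0/\sqrt M)$ is therefore $O\big(N(NM)^{-3/2}M^2\big)=O(\sqrt{M/N})$.

Finally,
$$\frac{N-1}N\Psi_0\big((\Gamma_j)_j\big)=\Big|N^{-1/2}\sum_j\Gamma_j\Big|_2^2-\frac1N\sum_j|\Gamma_j|_2^2 .$$
The right side is a copy of $\Xi$ plus a centered term of variance $O(M/N)$. Smoothing bounded Lipschitz functions completes the proof. ∎

### A.4 Consequences for screening

**Corollary 1 (Error rates).** *Assume (A1)–(A3) and $|I_0|/d\to\pi_0>0$. Fix $\alpha\in(0,1)$.*

*(a) The number of $i\in I_0$ with $\hat p_i\le\alpha/d$ converges in law to a Poisson variable with mean $\alpha\pi_0$.*

*(b) Let $R$ be the number of inputs retained by the Benjamini–Hochberg rule at level $\alpha$. If $R\to\infty$ in probability, the fraction of retained inputs that lie in $I_0$ converges in probability to $\alpha\pi_0$.*

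*Proof.* Let $n_0(t)=\#\{i\in I_0:\hat p_i\le t\}$. By Theorem 1(b), with probability tending to one, $J$ contributes nothing to $n_0(t)$ for $t<d^{-1/2}$. For larger $t$ it contributes at most $L^{19}=o(dt)$.

Fix $\eta>0$. By Theorem 1(a), with probability tending to one, the contribution of $I_0\setminus J$ lies between the two counts $\#\{i\in I_0\setminus J:U_i\le(1\pm\eta)t\}$, for all $t$ at once. The Poisson limit of the binomial law proves (a).

If $F_n$ is the empirical distribution function of $n$ uniform variables, then $F_n(t)/t$ is a reverse martingale in $t$. Doob's inequality gives
$$\mathbb E\sup_{t_0\le t\le1}\big(F_n(t)/t-1\big)^2\le\frac4{nt_0}.$$
Hence $\sup_{k_N/d\le t\le1}|n_0(t)/(dt)-\pi_0|\to0$ in probability for every $k_N\to\infty$. Choose $k_N\to\infty$ with $P(\alpha R\ge k_N)\to1$. The fraction in (b) equals $n_0(\alpha R/d)/R$, which proves the claim. ∎

**Corollary 2 (Histogram of the estimates and the $4\sigma$ heuristic).** *Assume (A1)–(A3) with $M$ fixed. For each $t\ge0$,*
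$$\frac1d\sum_{i=1}^d\big(\mathbf 1\{T_i>t\}-\bar F_{\lambda_i}(t)\big)\xrightarrow{p}0 .$$
*Suppose also that $d^{-1}\sum_i\min(\lambda_i,1)\to0$, which is automatic if $N=o(d)$. Then $N\hat\sigma\xrightarrow{p}s_\nu$, and the fraction of inputs with $\hat S_i>4\hat\sigma$ converges in probability to $P(\chi^2_\nu>\nu+4s_\nu)$.*

*Proof.* For large $N$ every input lies in $I$, and $|J|=o(d)$. The event $T_i>t$ is the event $\bar F_{\lambda_i}(T_i)<\bar F_{\lambda_i}(t)$. Theorem 1(a) and the law of large numbers for the $U_i$ give the first claim.

Since $\sum_i\lambda_i\le N$, the additional condition holds when $N=o(d)$. Under that condition, the empirical law of the $N\hat S_i$ converges weakly, in probability, to the law of $\chi^2_\nu-\nu$.

The inequality $\sum_k(n_k-1)s_k^2\le(N-1)\hat V$ gives $\hat S\ge-\max_k(n_k-1)^{-1}$. On the event (15), the negative values of $N\hat S_i$ are therefore uniformly bounded. It follows that
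$$N^2\hat\sigma^2\xrightarrow{p}\mathbb E\big[(\chi^2_\nu-\nu)^2\mid\chi_\nu^2<\nu\big].$$
The identity $\mathbb E[(\chi_\nu^2-\nu)\psi(\chi_\nu^2)]=2\nu\,\mathbb E\psi'(\chi^2_{\nu+2})$, with $\psi(x)=\min(x-\nu,0)$, identifies this limit with (3). The last claim follows because the chi-square law is continuous. ∎
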